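# The Limits of Information Similarity in Collective Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ruler cannot change what any citizen learns about the state, but he decides whose information resembles whose. How much collective action survives? We study a regime-change game with free-riding, a Poisson population, and a threshold of at least two participants. The ruler chooses any joint distribution of signals, which may carry uninformative labels. Citizens then play the equilibrium, pure or mixed, that is worst for him. Suppose that evidence is informative and that universal participation is not an equilibrium. Then the ruler can do arbitrarily nearly as well as, and no better than, he would against one citizen who pays everyone's costs. The surviving probability of success, turnout and welfare are values of linear programs. No action needs to be dominated. We obtain success and turnout in closed form when the threshold is large, is a vanishing share of the population, and is inversely proportional to the cost of participation. In that limit we also characterize when censorship adds nothing to the control of similarity.

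## 1. Introduction

How much collective action is guaranteed by what citizens individually know, whatever the similarity of their information?

Basak, Deb and Kuvalekar (2024) show that similarity cuts both ways. It helps people coordinate, and it also lets them count on others and stay home. They conclude that a strong regime gains by making information less similar, while a weak regime may lose. Their main theorems compare ranked information structures for two groups using pure strategies. This leaves open how far a ruler can go by manipulating similarity, and what he should do.

The question is hard because the ruler must defeat every equilibrium. The usual method starts from people for whom abstaining is dominant and spreads their behavior through strategic complementarities. In a collective action game, best responses are not monotone, and there may be no dominated action from which to start.

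Our central observation is that free-riding supplies the starting point. Optimists who are among themselves free-ride until they are only just willing to participate. A pessimist who believes she is surrounded by them therefore abstains in every equilibrium. We show that this is enough to reduce the population to a single decision maker.

**Example:** Change is beneficial with probability $1/2$. When it is, each citizen finds proof with probability $1/2$. Otherwise nobody does. A protest succeeds if more than $\bar n$ people join, where $\bar n$ is large but a small share of the population. Beneficial change is worth $1$ to everyone, and joining costs $C/\bar n$.

If citizens find the proof independently, some equilibrium makes beneficial change nearly certain. The same is true if they all find it together. In both cases turnout can be aimed near the threshold, where the chance of being pivotal, of order $1/\sqrt{\bar n}$, far exceeds the cost.

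Now let the share $Z$ who find the proof be random, and take $C=1/2$. Imagine a *sponsor* who enjoys one citizen's benefit but pays everyone's costs. She might ask the informed to join at the rate that just suffices when $Z=w$. Given that change is beneficial, this costs her $1/(4w)$ and succeeds with probability $\Pr(Z\ge w)$. If $\Pr(Z\ge w)\le 1/(4w)$ for every $w$, no such request pays. A distribution of this kind can have any mean up to $(1+\ln 4)/4\approx0.6$, so it is consistent with the citizens' evidence.

Nobody in the game pays for anyone else. Yet it turns out that the ruler can make success nearly impossible in every equilibrium. More generally, for $0<C<1$ he can hold its probability to $(1-2C)^+/(1-C)$ in the limit, and no lower. He could not improve on this even by redesigning the evidence.

Theorem 1 gives the general result, for any mean population and any distribution of the threshold. Suppose that evidence is informative and that universal participation is not an equilibrium. Then the ruler's value against the worst equilibrium equals his value against the sponsor. The ruler may attach labels to the evidence, such as the outlet or the date of a report, provided that a label tells its recipient nothing more about the state.

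We give two applications. Theorem 2 solves the ruler's problem for arbitrary finite informative evidence, in the limit described in the example. The solution makes the size of the informed audience uncertain, with a Zipf-like bound on its tail. Proposition 3 shows that, in the same limit, censorship is redundant at every cost if and only if the evidence satisfies a simple inequality.

### 1.1 Related Literature

The game and the exercise of fixing marginals come from Basak, Deb and Kuvalekar (2024), whose appendix studies a designer who *maximizes* participation by two groups. Basak, Deb and Kuvalekar (2026) characterize similarity orders through equilibrium sets of coordination games. We optimize over all joint distributions and do not rank them.

The closest results concern information design under adversarial equilibrium selection. Morris, Oyama and Takahashi (2024) solve this problem for binary-action supermodular games with a dominance state, and use potentials to simplify the solution. Li, Song and Zhao (2023) and Inostroza and Pavan (2025) treat regime change with complementarities. Koessler, Scarsini and Tomala (2026) obtain full implementation in large games with a concave potential. Our game need not be supermodular, have a concave potential, or contain a dominated action.

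The sponsor's test is close to Olson's (1965) definition of a privileged group. Her payoff is a potential (Monderer and Shapley, 1996), which Myatt and Wallace (2009) use to study the evolution of collective action. Our lower bound is the standard observation that a potential maximizer is an equilibrium, as in Ui (2001). The contribution is the matching upper bound and its solution.

Several ingredients are borrowed. Dated signals go back to Rubinstein (1989). Lemma 1 adapts the potential arguments of Hofbauer and Sorger (1999) and Frankel, Morris and Pauzner (2003), and the shift argument used in coding theory by Yedla, Jian, Nguyen and Pfister (2014). Lemma 2 uses the uniform beliefs familiar from global games (Morris and Shin, 2003). The audience distribution resembles the unit-elastic demand of Roesler and Szentes (2017), and we construct it by the greedy method of Edmonds (1970).

## 2. A Regime-Change Game

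The state is $\theta\in\{0,1\}$, with $\Pr(\theta=1)=\mu_0\in(0,1)$. The number of citizens is Poisson with mean $N>1$. Each can participate at cost $c>0$. If at least $\bar n+1$ do, every citizen receives $\theta$. The *resilience* $\bar n\ge1$ is an integer. It may be random, in which case it is unobserved and independent of everything else.

If citizens participate independently with probability $a$, the probability of success is
$$F(a)=\Pr\big(\text{Poisson}(Na)\ge\bar n+1\big).$$
Its derivative $f(a)=N\Pr(\text{Poisson}(Na)=\bar n)$ is $N$ times the probability of being pivotal. Note that $F(0)=f(0)=0$ and $|f'|\le N^2$.

### 2.1 Information Structure

Each citizen sees *evidence* $x$ from a finite set $X$. Its distribution is $m$ in state 1, $m^0$ in state 0, and $P$ ex ante. These marginals are fixed, and $m$ has full support. The posteriors $\mu(x)=\mu_0m(x)/P(x)$ are distinct. Let $H$ and $L$ be the evidence with the highest and lowest posterior, and put
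$$\kappa(x)=Nc/\mu(x).$$

An *information structure* has a finite set $S$ of signals. Signal $s$ consists of evidence $x(s)$ and a label. In state 1, an unobserved *environment* $\omega$ is drawn from a finite set with probability $p_\omega$. Citizens then receive independent signals from a distribution $\nu_\omega$ on $S$. The *mass* of $s$ is $M(s)=\sum_\omega p_\omega\nu_\omega(s)$, and we require
$$\sum_{s:\,x(s)=x}M(s)=m(x)\quad\text{for every }x.$$

In state 0, a citizen receives $s$ with probability $M(s)m^0(x(s))/m(x(s))$. The joint distribution in that state does not affect incentives. Thus $s$ induces the posterior $\mu(x(s))$, and we write $\kappa(s)$ for $\kappa(x(s))$.

Independent evidence corresponds to one environment. Common evidence corresponds to one environment for each $x$. Poisson groups that share signals are also covered: the label names the group, and $\omega$ lists the groups' signals.

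### 2.2 Strategies and Aggregate Participation

A strategy $\sigma\in[0,1]^S$ gives the probability of participating after each signal. The participation rate in environment $\omega$ is $A_\omega=\nu_\omega\cdot\sigma$. Given $\omega$, a citizen regards the number of other participants as Poisson with mean $NA_\omega$ (Myerson, 1998). Her net payoff from participating therefore has the sign of the *gain*
$$\Delta(s)=\sum_\omega p_\omega\nu_\omega(s)\,[f(A_\omega)-\kappa(s)].$$
A strategy is an *equilibrium* if $\sigma(s)=1$ whenever $\Delta(s)>0$ and $\sigma(s)=0$ whenever $\Delta(s)<0$.

Define
$$\Pi=\sum_\omega p_\omega F(A_\omega),\qquad V=N\sum_sM(s)\sigma(s),\qquad \Gamma=\sum_sM(s)\kappa(s)\sigma(s),\qquad \Phi=\Pi-\Gamma.$$
Here $\Pi$ is the probability of success and $V$ is expected turnout, both in state 1. The ex ante cost borne by all citizens together is $\mu_0\Gamma$. So $\mu_0\Phi$ is the sponsor's payoff, and we call $\Phi$ the *surplus*.

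A *criterion* is a function $W=\lambda\Phi+Q$, where $\lambda\ge0$ and $Q=\sum_sM(s)q(x(s))\sigma(s)$ with $q>0$. Success $\Pi$, turnout $V$, and welfare per citizen $\mu_0(\Pi-\Gamma/N)$ are all criteria.

**Definition 1 (Guarantee).** The *guarantee* of $W$ is
$$W_*=\inf_{\text{information structures}}\ \max_{\text{equilibria }\sigma}W(\sigma).$$

## 3. Information Similarity and Guaranteed Participation

### 3.1 Preliminaries

Let $I=X\times\{0,1\}$. A *plan* is a random probability vector $\rho$ on $I$ with $\mathbb E[\rho(x,0)+\rho(x,1)]=m(x)$ for every $x$. Think of $\rho(x,1)$ as the share of citizens who hold $x$ and are told to participate, and of $\rho(x,0)$ as the share who hold $x$ and are told to abstain.

Suppose these citizens participate at rates $y\in[0,1]^I$. The surplus is then
$$\Phi_\rho(y)=\mathbb E\Big[F(\rho\cdot y)-\sum_{(x,i)\in I}\rho(x,i)\kappa(x)y(x,i)\Big].$$
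Define $W_\rho(y)$ in the same way. Obedience is the profile $y^\circ(x,i)=i$.

**Definition 2 (Stable Plan).** A plan is *stable* if $\Phi_\rho(y^\circ)\ge\Phi_\rho(y)$ for all $y\in[0,1]^I$.

In words, the sponsor does not want to revise the instructions.

**Proposition 1.** *Under any information structure, a strategy $\sigma$ that maximizes $\Phi$ is an equilibrium. It induces a stable plan $\rho$ with $W_\rho(y^\circ)=W(\sigma)$ for every criterion.*

### 3.2 The Guarantee

**Assumption 1.** Evidence is informative, $|X|\ge2$, and universal participation is not an equilibrium, $f(1)<\kappa(L)$.

**Theorem 1.** *Under Assumption 1, for every criterion $W$,*
$$W_*=\min\{W_\rho(y^\circ):\rho\text{ is a stable plan}\}.$$

The objective and constraints are linear in the distribution of $\rho$. Labels, higher-order beliefs and equilibrium selection have all disappeared from the problem.

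The proof is in the appendix. Proposition 1 gives one inequality. For the other, we start from a stable plan and build an information structure in which every equilibrium has value at most slightly above $W_\rho(y^\circ)$. There are three ideas.

First, we create *skeptics*. They hold evidence $L$ and believe that almost everyone else holds $H$. Free-riding by those others keeps the pivotal probability too low for a skeptic to join.

Second, we give each signal a noisy date and replace the earliest signals by others, which we call an *anchor*. In equilibrium, nobody gains by imitating a citizen dated one step earlier. Adding these inequalities shows that the average surplus is nearly as high as the anchor's, or higher. This step uses no monotonicity.

Third, we make the anchor obey the plan whenever it matters. Skeptics provide abstention. Participation cannot be forced, since universal abstention is always an equilibrium. We therefore add a few *activists* whose participation is conditional. If any environment generates a surplus that a sponsor could find attractive, some very rare citizens strictly prefer to join. A second system of dates amplifies their response until the activists join too. Every equilibrium is then either nearly inactive or anchored at the plan. A slight dilution of incentives breaks the sponsor's ties in the ruler's favor.

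## 4. Application 1: Success of Mass Protests

Fix the evidence, with $|X|\ge2$, and a constant $C>0$. The *large-protest limit* refers to any sequence of games with deterministic resilience in which
$$\bar n\to\infty,\qquad \bar n/N\to0,\qquad c=C/\bar n.$$
Thus $C$ is roughly the total cost of a protest that is just large enough. We first record what happens at the two extremes of similarity.

**Proposition 2.** *In the large-protest limit, Assumption 1 eventually holds, and eventually no action is dominated after any signal of any information structure. Under independent evidence, and under common evidence, the maximal equilibrium probability of success tends to one.*

For $U\subseteq X$, let $K(U)=CP(U)/\mu_0$. Let $v(C)$ be the smallest $v\in[0,1]$ such that
$$m(U)\le\int_0^1\min\Big\{1,\ v+\frac{K(U)}{w}\Big\}\,dw\qquad\text{for all }U\subseteq X.\tag{Z}$$
With $K=K(U)$, the integral equals $v+K+K\ln\frac{1-v}{K}$ if $0<K\le1-v$, and equals $1$ if $K\ge1-v$.

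**Theorem 2.** *In the large-protest limit with $C<\mu(H)$,*
$$\lim\Pi_*=\lim\frac{V_*}{\bar n}=\frac{v(C)}{1-C/\mu(H)}.$$
*Moreover, suppose $U$ satisfies (Z) with equality at $v(C)$. Take any sequence of information structures whose maximal equilibrium probability of success tends to this limit. Let $Z_U$ be the probability that $\nu_\omega$ assigns to evidence in $U$. Then*
$$\Pr(Z_U\ge w)\to\min\{1,\ v(C)+K(U)/w\}\qquad\text{for all }w\in(0,1).$$

If $C\ge\mu(H)$, the surplus is never positive, so the guarantee is zero once Assumption 1 holds.

The intuition is that the sponsor resembles a monopolist. She can ask a little of each person and succeed only when the audience is large, or ask a lot and succeed more often. The ruler flattens this trade-off, which holds her surplus to $v(C)$. He then delivers that surplus through as few successes as possible. Each is won by a small vanguard of the most optimistic citizens and yields the sponsor $1-C/\mu(H)$.

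Proposition 2 and Theorem 2 show that a weak regime should in general choose neither extreme. Both extremes tell citizens how many others share their evidence, and the ruler needs to hide that number.

## 5. Application 2: Censorship and Press Freedom

Would the ruler gain if he could also garble each citizen's evidence?

**Definition 3 (Moderate Evidence).** Evidence is *moderate* if $m(U)\le P(U)\,[1-\ln P(U)]$ for every nonempty $U\subseteq X$.

With an even prior, symmetric binary evidence is moderate up to accuracy $(1+\ln2)/2\approx0.85$. Conclusive proof, as in the example, is moderate if it is found with probability at most $2/e\approx0.74$.

**Proposition 3.** *Consider the large-protest limit with $C<\mu(H)$, and let*
$$B(C)=\frac{(1-C/\mu_0)^+}{1-C/\mu(H)}.$$

1. *Suppose the ruler may replace the evidence by any finite experiment whose posteriors are at most $\mu(H)$, such as a garbling. Then still $\liminf\Pi_*\ge B(C)$.*
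2. *If the evidence is moderate, then $\Pi_*\to B(C)$ without any change to the evidence.*
3. *If the evidence is not moderate, some garbling strictly lowers $\lim\Pi_*$ at $C=\mu_0$.*

The number $B(C)$ is familiar from Kamenica and Gentzkow (2011). Consider a sender facing one receiver who revolts when her posterior exceeds $C$. If posteriors are capped at $\mu(H)$, then $B(C)$ is the lowest probability of revolt in state 1. With moderate evidence, the ruler attains this benchmark against a whole population without altering anyone's information about the state. If $\mu(H)=1$, no finite experiment does better.

Suppression can also be studied without taking limits.

**Proposition 4.** *Suppose Assumption 1 holds, and fix any $N$, any distribution of resilience, and any criterion.*

1. *$W_*=0$ if and only if some random probability vector $\nu$ on $X$ with mean $m$ satisfies*
$$\mathbb E\,F(\nu\cdot y)\le\sum_x\kappa(x)m(x)y(x)\quad\text{for all }y\in[0,1]^X.$$
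2. *If $\bar n\ge N$ almost surely, it is enough to check the constant $\nu=m$.*
3. *If the evidence is moderate and $c\ge\mu_0\,\mathbb E[1/\bar n]$, then $W_*=0$.*

Part 2 agrees with the finding of Basak, Deb and Kuvalekar (2024) that resilient regimes benefit from dissimilar evidence. Part 3 says that moderate evidence can be neutralized at any level of resilience. For deterministic $\bar n$, it suffices that the total cost $\bar nc$ is at least the prior $\mu_0$.

## 6. Discussion

**Groups.** Theorem 1 also holds when signals are shared within $G$ Poisson groups of equal mean size, if the ruler may choose $G$. Such structures are special cases of ours, so the lower bound applies. For the upper bound, take the structure from the proof and let each group draw one signal from $\nu_\omega$. Allow group-specific mixed strategies, with average $\bar\sigma$. Given $\omega$ and one group's signal, the participation rate differs from $\nu_\omega\cdot\bar\sigma$ by $O(G^{-1/2})$ in mean. So as $G\to\infty$, every limit point of equilibrium averages is an equilibrium of our structure, and $W$ converges along the same subsequence.

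**Labels.** The upper bound uses many signals with the same posterior. Since the equilibrium correspondence is upper hemicontinuous, their posteriors can be made distinct by an arbitrarily small change in the state-0 probabilities. If the signal set must be $X$ itself, we claim only the lower bound.

**Assumption 1.** Neither part can be dropped. If $f(1)\ge\kappa(L)$, universal participation is an equilibrium under every structure. If $|X|=1$, so is every constant strategy $a$ with $f(a)=\kappa$. In the large-protest limit, uninformative evidence therefore guarantees success with probability tending to one. A ruler who censors everything loses the difference of opinion that creates skeptics.

**Open questions.** We do not claim that the infimum in Definition 1 is attained, and our structures use very many signals. We do not know the guarantee for a small fixed number of groups. When $\bar n/N$ stays away from zero, Theorem 1 applies, but we have no general closed form.

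## A. Appendix: Proofs

### A.1 Proof of Proposition 1

We have $\partial\Phi/\partial\sigma(s)=\Delta(s)$. So the first-order conditions for a maximum on $[0,1]^S$ are the equilibrium conditions. With $\omega$ drawn from $p$, define
$$\rho(x,1)=\sum_{s:\,x(s)=x}\nu_\omega(s)\sigma(s),\qquad \rho(x,0)=\sum_{s:\,x(s)=x}\nu_\omega(s)(1-\sigma(s)).$$
For $y\in[0,1]^I$, let $\sigma^y(s)=\sigma(s)y(x(s),1)+(1-\sigma(s))y(x(s),0)$. Then $\Phi(\sigma^y)=\Phi_\rho(y)$, $W(\sigma^y)=W_\rho(y)$, and $\sigma^{y^\circ}=\sigma$. Hence $\rho$ is stable and has the same value as $\sigma$. ∎

The same relabeling turns any plan $\rho$ and any maximizer $\hat y$ of $\Phi_\rho$ into a stable plan with value $W_\rho(\hat y)$.

### A.2 Proof of Theorem 1

The distributions of stable plans form a nonempty, weakly compact set, so the minimum exists. By Proposition 1, $W_*$ is at least this minimum. The converse needs three lemmas.

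A *block* is a finite list of environments with positive weights $p_\omega$, with no restriction on total weight or marginals. Masses, gains, $\Phi$, $W$ and equilibrium are defined by the same formulas. Rescaling all weights leaves the equilibria unchanged. Write $[s]$ for the point mass on $s$.

Fix $D\ge1$ that bounds $f$, $|f'|$ and $\kappa$. Environments in which a signal has total mass $M$ contribute at most $DM$ to the absolute value of its gain.

**Relays.** Take a block, called the *base*, and designate some of its signals as *inner*. An *anchor* replaces each inner signal by a lottery over non-inner signals, possibly new ones. Fix $n$ anchors and integers $\ell\ge2$ and $T$. Let $\delta=\ell^{-3/2}$, and let $w$ be the distribution on $\{1,\dots,T\}$ with $w_i$ proportional to $(1-\delta)^i$. A *date* $z$ has $n$ independent coordinates drawn from $w$.

The *relay* has an environment $(\omega,z)$ of weight $p_\omega\Pr(z)$ for each base environment and each date. There a citizen draws $s$ from $\nu_\omega$ and an independent lag $d$, uniform on $\{0,\dots,\ell-1\}^n$. Let $t=z-d$.

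- If $s$ is not inner, she sees $s$.
- If $s$ is inner and $t\ge1$ in every coordinate, she sees a new *dated signal* $(s,t)$, with evidence $x(s)$.
- Otherwise she sees the replacement of $s$ under anchor $j$, where $j$ is the first coordinate with $t_j\le0$.

Given a strategy $\sigma$, let $\beta_j$ be the vector of participation rates that anchor $j$ induces for the inner signals. Put $\sigma_t=\sigma(\cdot,t)$ if $t\ge1$. Otherwise put $\sigma_t=\beta_j$, with $j$ as above. Let $y_z=\mathbb E_d\,\sigma_{z-d}$, which is also defined when a coordinate of $z$ is zero.

Let $\Psi(y)$ be the surplus of the base when inner signals play $y$ and the others follow $\sigma$. The participation rate in $(\omega,z)$ equals the rate in $\omega$ when inner signals play $y_z$.

**Lemma 1.** *Given a base, $n$ anchors and a precision $\epsilon>0$, there are $\ell$, $T$ and $\xi>0$ with the following properties. The replaced signals have total mass at most $\epsilon$. If a block contains the relay, and the dated signals have total mass at most $\xi$ outside it, then every equilibrium of that block satisfies*
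$$\mathbb E\,\Psi(y_z)\ge\max_j\Psi(\beta_j)-\epsilon.$$

*Proof.* Constants in $O(\cdot)$ here depend only on the base, $n$ and $D$. The function $\Psi$ and its first two derivatives are $O(1)$, uniformly in $\sigma$. Summation by parts gives, for any numbers $\psi_0,\dots,\psi_T$,
$$\sum_{i=1}^Tw_i(\psi_i-\psi_{i-1})=\delta\Big(\sum_{i=1}^Tw_i\psi_i-\psi_0\Big)+(1-\delta)w_T(\psi_T-\psi_0),\tag{1}$$
where we use $w_1=\delta+(1-\delta)w_T$. Set $\xi=\ell^{-2}$ and choose $T$ with $w_T\le\ell^{-2}$. Then every $w_i\le2\delta$. Hence $\Pr(t_j=1)\le2\delta$ and $\Pr(z_j<\ell)\le2\ell\delta$. In particular, the replaced signals have mass $O(\ell^{-1/2})$.

Fix $j$ and let $e_j$ be the $j$th unit vector. Since $d$ is independent of $z$,
$$R:=\mathbb E\big[\nabla\Psi(y_z)\cdot(\sigma_t-\sigma_{t-e_j})\big]=\mathbb E\big[\nabla\Psi(y_z)\cdot(y_z-y_{z-e_j})\big].$$

We first bound $R$ from below. For $t'\ge1$, the $s$-coordinate of $\mathbb E[\nabla\Psi(y_z)\mathbf 1_{t=t'}]$ is the relay's contribution to $\Delta(s,t')$. In equilibrium,
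$$\Delta(s,t')\,[\sigma_{t'}(s)-\sigma_{t'-e_j}(s)]\ge0.$$
So the event $t\ge1$ contributes at least $-D\xi$ to $R$. Off that event, $\sigma_t=\sigma_{t-e_j}$ unless $t_j=1$ and another coordinate is nonpositive. By independence this has probability $O(\ell\delta^2)=O(\ell^{-2})$. Thus $R\ge-O(\ell^{-2})$.

We next bound $R$ from above. The average over $d_j$ telescopes, so $\|y_z-y_{z-e_j}\|_\infty\le1/\ell$. Taylor's theorem gives
$$R\le\mathbb E[\Psi(y_z)-\Psi(y_{z-e_j})]+O(\ell^{-2}).$$
Apply (1) in coordinate $j$. When $z_j$ is set to zero, $y_z=\beta_j$ unless another coordinate of $z$ is below $\ell$, which has probability $O(\ell^{-1/2})$. Therefore
$$R\le\delta\big[\mathbb E\,\Psi(y_z)-\Psi(\beta_j)+O(\ell^{-1/2})\big]+O(\ell^{-2}).$$
Combining the bounds and dividing by $\delta$ gives $\mathbb E\,\Psi(y_z)\ge\Psi(\beta_j)-O(\ell^{-1/2})$. Take $\ell$ large. ∎

**Gauges.** Let $s_0$, the skeptic, be a signal with evidence $L$. Define
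$$\varphi(a)=F(a)-\kappa(H)a,\qquad \chi(a)=\int_0^1f(ua)\,du-\kappa(H).$$
Then $\chi\ge-D$ and $a\chi(a)=\varphi(a)$. In particular, $\chi(a)\ge\varphi(a)$ whenever $\varphi(a)>0$.

Let $\nu$ be a distribution over signals, and let $r$ be a signal outside its support, with evidence $H$. A *gauge of $\nu$ read by $r$*, with weight $p$ and fineness $J\ge2$, has $J$ environments of weight $p/J$. The $i$th has distribution
$$\Big(1-\frac1J\Big)\Big(\frac iJ\,\nu+\Big(1-\frac iJ\Big)[s_0]\Big)+\frac1J\,[r].$$

**Lemma 2.** *If $\sigma(s_0)=0$, the gauge contributes at least $\frac pJ\big[\chi(\nu\cdot\sigma)-\frac{2D}J\big]$ to $\Delta(r)$.*

*Proof.* Let $a=\nu\cdot\sigma$. The participation rate in environment $i$ is within $1/J$ of $ia/J$. The average of $f(ia/J)$ over $i$ is within $D/J$ of $\int_0^1f(ua)\,du$. Finally, $r$ has mass $p/J^2$ in each environment. ∎

**Lemma 3.** *Under Assumption 1 there is a constant $D_0$ with the following property. Suppose $s_0$ has mass $M_0>0$ in a block. We can add one environment of weight $D_0M_0$, containing only $s_0$ and a new signal, so that $\sigma(s_0)=0$ in every equilibrium.*

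*Proof.* Let $\eta=\kappa(L)-\max\{\kappa(H),f(1)\}\in(0,D]$. In the new environment, give probability $\eta/(2D)$ to $s_0$ and the rest to a new signal $h'$ with evidence $H$. Let $A$ be the participation rate there.

If $\sigma(h')<1$, then $f(A)\le\kappa(H)$, because $h'$ appears nowhere else. If $\sigma(h')=1$, then $A\ge1-\eta/(2D)$, so $f(A)\le f(1)+\eta/2$. Either way $f(A)\le\kappa(L)-\eta/2$. Hence $\Delta(s_0)\le DM_0-D_0M_0\eta^2/(4D)$, which is negative for $D_0=5D^2/\eta^2$. ∎

**The construction.** Fix a stable plan $\rho$ and a small $\varepsilon>0$. From now on, constants in $O(\cdot)$ depend only on the game and on $W$. Let $s_1$, the activist, be a signal with evidence $H$.

*Step 1: the core.* Partition the simplex on $I$ into finitely many cells of diameter at most $\varepsilon^3$, and replace $\rho$ by its conditional mean on each cell. This gives a block $\mathcal B_0$ of weight one with signal set $I$. Write $M$, $\Phi_0$ and $W_0=\lambda\Phi_0+Q$ for its masses, surplus and criterion. Uniformly in $y$, these last two differ from $\Phi_\rho$ and $W_\rho$ by $O(\varepsilon^3)$. By stability,
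$$\Phi_0(y)\le\Phi_0(y^\circ)+O(\varepsilon^3).\tag{2}$$

Put $b(s)=M(s)q(x(s))/\kappa(s)$ for $s\in I$, and $|b|=\sum_sb(s)>0$. Add to $\mathcal B_0$ an environment with weight $\varepsilon|b|$ and distribution $(1-\varepsilon)[s_0]+\varepsilon b/|b|$. Since $F(a)\le Da^2/2$, the enlarged block has surplus
$$\Psi(y)=\Phi_0(y)-\varepsilon^2Q(y)+O(\varepsilon^3)\qquad\text{when }\sigma(s_0)=0.\tag{3}$$

The *core* is a relay on this base, with inner signals $I$, precision $\varepsilon^3$, and two anchors. The first anchor replaces every inner signal by $s_0$. The second replaces $(x,i)$ by $s_i$. Let $\xi$ be given by Lemma 1.

*Step 2: the readers.* List the signal distributions of the core's environments as $\nu_1,\dots,\nu_n$. For each $j$, add a gauge of $\nu_j$ read by a new signal $r_j$. Give it weight $p_1=\min\{\xi,\varepsilon^3\}/n$ and fineness $J_1\ge4D/\varepsilon^3$. The core's dated signals will appear nowhere else, so Lemma 1 applies to the core.

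*Step 3: the amplifier.* Let $\varphi^*=\varphi(a^*)$ be the maximum of $\varphi$ on $[0,1]$. If $\varphi^*=0$, skip this step. Otherwise let $h$ be a new signal with evidence $H$. Form a base from two pieces:

- the environment $[h]$, with weight $\varepsilon^2$;
- a gauge of $[h]$ read by $s_1$, with weight $\gamma\varepsilon^2$ and fineness $J_2=\lceil16D/\varphi^*\rceil$.

Here $\gamma>0$ is a constant, independent of $\varepsilon$, with $(6\gamma D/\varphi^*)(D+\varphi^*/2)\le\varphi^*/4$.

Add a relay on this base, the *amplifier*, with inner signal $h$ and $n$ anchors. Anchor $j$ replaces $h$ by $r_j$ with probability $a^*$ and by $s_0$ otherwise. Choose its precision $\epsilon'$ so that
$$\epsilon'\le\gamma D\varepsilon^2\qquad\text{and}\qquad D\epsilon'<p_1\varepsilon^3/(2J_1).\tag{4}$$
Its dated signals appear nowhere else.

*Step 4: the skeptics and the marginals.* So far $s_0$ has mass $O(\varepsilon)$. Add the environment of Lemma 3, which has weight $O(\varepsilon)$.

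The part of the core derived from $\mathcal B_0$ has weight one, and its distribution of evidence is within $\varepsilon^3$ of $m$ in each coordinate. Everything else has weight $O(\varepsilon)$. Since $m$ has full support, we can multiply all weights by $1-O(\varepsilon)$ so that each evidence $x$ has mass at most $m(x)$. Put the remaining mass, which is $O(\varepsilon)$, in one further environment with new signals. The result is an information structure.

These last two operations do not affect the equilibrium conditions of the earlier signals, so we compute with the earlier weights.

*Step 5: equilibria.* Let $\sigma$ be any equilibrium. By Lemma 3, $\sigma(s_0)=0$. Let $y_z$ denote the profiles of the core. We claim that for some $y^\dagger\in\{0,y^\circ\}$,
$$\mathbb E\,\Psi(y_z)\ge\Psi(y^\dagger)-\varepsilon^3\qquad\text{and}\qquad\Phi_0(y_z)\le\Phi_0(y^\dagger)+O(\varepsilon^3)\ \text{ for every date }z.\tag{5}$$

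*Case 1: $\varphi(\nu_j\cdot\sigma)\le\varepsilon^3$ for all $j$.* Since $\kappa\ge\kappa(H)$, we have $\Phi_0(y_z)\le\varepsilon^3$ for every date $z$. The core's first anchor plays $0$. So Lemma 1 gives (5) with $y^\dagger=0$.

*Case 2: $\varphi(\nu_j\cdot\sigma)>\varepsilon^3$ for some $j$.* Then $\varphi^*>0$ and the amplifier is present. By Lemma 2, the gauge of $\nu_j$ contributes at least $p_1\varepsilon^3/(2J_1)$ to $\Delta(r_j)$. Elsewhere $r_j$ has mass at most $\epsilon'$. By (4), $\sigma(r_j)=1$, so the amplifier's $j$th anchor plays $a^*$.

Let $a_z$ denote the amplifier's profiles. The surplus of its base at $a$ is within $\gamma D\varepsilon^2$ of $\varepsilon^2\varphi(a)$. Lemma 1 and (4) therefore give
$$\mathbb E[\varphi^*-\varphi(a_z)]\le3\gamma D.$$
By Markov's inequality, $\varphi(a_z)\ge\varphi^*/2$ except with probability at most $6\gamma D/\varphi^*$. The choice of $\gamma$ then gives $\mathbb E\,\chi(a_z)\ge\varphi^*/4$.

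Apply Lemma 2 at each date. The amplifier contributes at least $\gamma\varepsilon^2\varphi^*/(8J_2)$ to $\Delta(s_1)$. Elsewhere $s_1$ appears only in the core and in the gauges of Step 2, with total mass at most $2\varepsilon^3$. So for small $\varepsilon$, $\sigma(s_1)=1$. The core's second anchor therefore plays $y^\circ$. Lemma 1 and (2) give (5) with $y^\dagger=y^\circ$.

*Step 6: the bound.* By (3) and (5),
$$\varepsilon^2\,\mathbb E\,Q(y_z)=\mathbb E[\Phi_0(y_z)-\Psi(y_z)]+O(\varepsilon^3)\le\varepsilon^2Q(y^\dagger)+O(\varepsilon^3).$$
Together with the second part of (5), this gives $\mathbb E\,W_0(y_z)\le W_0(y^\dagger)+O(\varepsilon)$.

The other environments, the evidence of replaced signals, and the rescaling change $W$ by $O(\varepsilon)$. So $W(\sigma)=\mathbb E\,W_0(y_z)+O(\varepsilon)$. Finally, $W_0(0)=0$, and stability implies $W_\rho(y^\circ)\ge0$. Thus every equilibrium satisfies $W(\sigma)\le W_\rho(y^\circ)+O(\varepsilon)$. Let $\varepsilon\to0$. ∎

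### A.3 Proof of Proposition 2

Let $\tau=\bar n/N$. The function $f$ decreases on $[\tau,1]$. By Stirling's formula, $f(a)/N$ is of order $\bar n^{-1/2}$ at $a=\tau(1+b/\sqrt{\bar n})$, for any fixed $b\ge0$. At $a=2\tau$ it is exponentially small in $\bar n$. Meanwhile $\kappa(x)/N$ is of order $1/\bar n$.

So eventually $f(1)\le f(2\tau)<\kappa(x)<f(\tau)$ for every $x$. This gives Assumption 1. It also shows that participation is a strict best response to the constant strategy $\tau$, while abstention is a strict best response to the constant strategy $0$.

The root $a(x)\in(\tau,2\tau)$ of $f(a)=\kappa(x)$ satisfies $\sqrt{\bar n}\,(a(x)/\tau-1)\to\infty$. By Chebyshev's inequality, $F(a(x))\to1$. Under common evidence, $\sigma(x)=a(x)$ is an equilibrium. Under independent evidence, so is the strategy with $\sigma(H)=a(H)/m(H)$ and $\sigma=0$ otherwise. ∎

### A.4 Proof of Theorem 2

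Let $k(x)=C/\mu(x)$, so that $\kappa=k/\tau$ and $K(U)=\sum_{x\in U}k(x)m(x)$. Markov's inequality gives $F(a)\le a/\tau$. Hence, for any strategy or plan,
$$\Pi\le V/\bar n\le\Gamma/k(H).\tag{6}$$
Let $\zeta=\bar n^{-1/4}$. By Chebyshev's inequality, $F((1+\zeta)\tau)\to1$ and $F((1-\zeta)\tau)\to0$.

**Lemma 4.** *Suppose $v\in[0,1)$ satisfies (Z). Then there is a random pair $(u,\nu)$, with $u$ uniform on $[0,1]$ and $\nu$ a probability vector on $X$, such that $\mathbb E\nu=m$ and*
$$(u-v)\,\nu(x)\le k(x)m(x)\quad\text{for all }x.$$

*Proof.* Taking $U=X$ in (Z) gives $K(X)\ge1-v$. Fix an ordering of $X$. For each $u$, consider the vector that gives every nonempty initial segment $U$ the mass $\min\{1,K(U)/(u-v)^+\}$, read as $1$ when $u\le v$. It is a probability vector and satisfies the required bounds.

Averaged over $u$, it gives $U$ a mass equal to the area of $\{(u,w)\in[0,1]^2:(u-v)w\le K(U)\}$. This area is the integral in (Z), so it is at least $m(U)$.

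Given $\phi\in\mathbb R^X$, order $X$ by decreasing $\phi$. The corresponding averaged vector then has $\phi$-expectation at least $\phi\cdot m$. By separation, $m$ is a convex combination of the finitely many averaged vectors. Draw the ordering with these weights, independently of $u$. ∎

*Step 1: lower bound.* Let $\rho$ be stable, let $v_\rho=\Phi_\rho(y^\circ)\in[0,1]$, and let $Z_U$ be the share with evidence in $U$. For $w\in[2\tau,1]$, consider participation at rate $(1+\zeta)\tau/w$ on $U$ and zero elsewhere. Stability gives
$$F((1+\zeta)\tau)\,\Pr(Z_U\ge w)\le v_\rho+(1+\zeta)K(U)/w.\tag{7}$$
Since $m(U)=\int_0^1\Pr(Z_U\ge w)\,dw$, every limit point of $v_\rho$ along the sequence of games satisfies (Z). So $\liminf v_\rho\ge v(C)$.

By (6), $v_\rho\le(1-k(H))\Pi$ and $\Pi\le V/\bar n$. With Proposition 1, this proves both lower bounds.

*Step 2: a nearly stable plan.* The value $1-k(H)$ satisfies (Z), because the integrand is then at least $1-k(H)+k(H)m(U)\ge m(U)$. So $v(C)\le1-k(H)$.

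Fix $\varepsilon\in(0,1)$ and put
$$k'=(1-\varepsilon)k,\qquad v'=\varepsilon+(1-\varepsilon)v(C),\qquad\pi=\frac{v'}{1-k'(H)}\le1.$$
Then $v'$ satisfies (Z) at cost $(1-\varepsilon)C$, because each integrand $g$ becomes $\varepsilon+(1-\varepsilon)g\ge g$. Take $(u,\nu)$ from Lemma 4 for $k'$ and $v'$.

Let $\gamma=2\tau/m(H)\to0$ and $\tilde\nu=(1-\gamma)\nu+\gamma m$. Then $\mathbb E\tilde\nu=m$ and $\tilde\nu(H)\ge2\tau$, and
$$(u-v')\,\tilde\nu(x)\le(1+\gamma/k'(H))\,k'(x)m(x).\tag{8}$$

Define a plan $\rho$ with evidence shares $\tilde\nu$. If $u\le\pi$, a share $(1+\zeta)\tau$ of the population, all holding $H$, is told to participate. Everyone else is told to abstain. Note that $\mathbb E\rho(x,0)\ge(1-\gamma)m(x)$ for all $x$.

For this plan let $\Phi'=\Pi-(1-\varepsilon)\Gamma$. Obedience gives
$$\Gamma(y^\circ)=k(H)\pi+o(1),\qquad\Phi'(y^\circ)=v'+o(1).$$
We claim that $\Phi'(y)\le v'+o(1)$, uniformly in $y$. Let $g=(1-\varepsilon)\Gamma(y)$.

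- If $g>1$, then $\Phi'(y)<0$.
- If $g\le k'(H)\pi$, then (6) gives $\Phi'(y)\le g/k'(H)-g\le v'$.
- Suppose $k'(H)\pi<g\le1$, so that $\pi<v'+g$. We have $\sum_xk'(x)m(x)y(x,0)\le\tau g/(1-\gamma)$. For $u>\pi$, (8) then gives $\rho\cdot y\le(1+o(1))\tau g/(u-v')$. So the participation rate is at most $(1-\zeta)\tau$ unless $u\le v'+g+o(1)$. Hence $\Pi(y)\le v'+g+o(1)$.

This proves the claim.

*Step 3: upper bound.* Let $\hat y$ maximize $\Phi_\rho=\Phi'-\varepsilon\Gamma$. Comparing $\hat y$ with $y^\circ$ and using Step 2,
$$\varepsilon[\Gamma(\hat y)-\Gamma(y^\circ)]\le\Phi'(\hat y)-\Phi'(y^\circ)\le o(1).$$
By (6), $\Pi(\hat y)\le V(\hat y)/\bar n\le\pi+o(1)$. The remark in A.1 turns $(\rho,\hat y)$ into a stable plan with the same success and turnout. Assumption 1 eventually holds by Proposition 2. So Theorem 1 bounds both $\limsup\Pi_*$ and $\limsup V_*/\bar n$ by $\pi$. Let $\varepsilon\to0$.

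*Step 4: the audience.* For a sequence of structures as in the statement, take the stable plans from Proposition 1. They have the same evidence shares $Z_U$. Also $\limsup v_\rho\le v(C)$, because $v_\rho\le(1-k(H))\Pi$. By (7),
$$\limsup\Pr(Z_U\ge w)\le\min\{1,v(C)+K(U)/w\}.$$
The tail probabilities and the right side all integrate to $m(U)$, so the tail probabilities converge to it in $L^1$. They are monotone in $w$ and the limit is continuous, so they converge at every $w\in(0,1)$. ∎

### A.5 Proof of Proposition 3

For part 1, take any such experiment and any information structure. Citizens with posterior zero abstain and do not appear in state 1, so we ignore them. The constant strategy $(1+\zeta)\tau$ has $\Gamma\le(1+\zeta)C/\mu_0$. The maximal surplus is therefore at least $(1-C/\mu_0)^+-o(1)$, uniformly over experiments and structures. Inequality (6) still holds with $k(H)=C/\mu(H)$. So the surplus maximizer, which is an equilibrium, has $\Pi\ge B(C)-o(1)$.

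For part 2, taking $U=X$ in (Z) shows that $v(C)\ge(1-C/\mu_0)^+$. If $C\le\mu_0$ and $v=1-C/\mu_0$, the integral in (Z) equals
$$v+(1-v)P(U)[1-\ln P(U)].$$
For moderate evidence this is at least $m(U)$, so $v(C)=1-C/\mu_0$. If $C>\mu_0$, then $v(C)\le v(\mu_0)=0$. Now apply Theorem 2.

For part 3, moderation is exactly (Z) at $C=\mu_0$ and $v=0$. If it fails, then $v(\mu_0)>0$ and $\lim\Pi_*>0$. Garble the evidence into a binary report that equals $1$ with probability $\frac12+t\,\mathbf 1_{x=H}$. For small $t>0$ this report is informative and moderate. By part 2, its limit at $C=\mu_0$ is zero. ∎

### A.6 Proof of Proposition 4

A stable plan has $\Phi_\rho(y^\circ)\ge0$. Since $q>0$, its value is zero if and only if nobody is told to participate. For such a plan, stability is the inequality in part 1. So part 1 follows from Theorem 1.

If $\bar n\ge N$ almost surely, then $F$ is convex on $[0,1]$. Jensen's inequality gives $F(m\cdot y)\le\mathbb E\,F(\nu\cdot y)$, which proves part 2.

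For part 3, Lemma 4 with $C=\mu_0$ and $v=0$ gives $(u,\nu)$ with $\mathbb E\nu=m$ and $u\,\nu(x)\le P(x)$. Let $Y$ be the time of the $(\bar n+1)$th arrival of a unit Poisson process, independent of $(u,\nu)$. Then $F(a)=\Pr(Y\le Na)$ and $\mathbb E[1/Y]=\mathbb E[1/\bar n]$. Therefore
$$\mathbb E\,F(\nu\cdot y)\le\Pr\Big(u\le\frac{N\,P\cdot y}{Y}\Big)\le N(P\cdot y)\,\mathbb E[1/\bar n]\le\frac{Nc}{\mu_0}\,P\cdot y=\sum_x\kappa(x)m(x)y(x).$$
Part 1 now applies. ∎
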